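# Bayesian adversarial multi-node bandits of any size: optimal regret, up to logarithmic factors, against oblivious and adaptive costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian adversarial multi-node bandit, a grid operator probes one of $N$ nodes in each of $T$ rounds while an adversary moves the attack costs within a variation budget $1\le V\le T$. This paper determines the optimal Bayesian regret for all $N\ge2$, $T$ and $V$, up to powers of $\ln T$. Attack counts are truncated Poisson, their rates are drawn independently from a common gamma prior with rate parameter $\beta$, and the adversary does not know these rates. For large $N$, the regret saturates at $T(V/T)^{1/(\beta+2)}$ if the costs are fixed in advance. It saturates at the larger value $T(V/T)^{1/(\beta+3)}$ if the adversary sees the operator's past observations. Each rate is attained by an index policy that knows neither the prior nor $V$. When $N\ge T$ and $T/V$ grows polynomially, no policy attains both. Consequently, the previously claimed order $V^{1/3}T^{2/3}$ is achievable uniformly in $N$, up to logarithmic factors, exactly when $\beta\le1$ for oblivious costs, and for no $\beta$ for adaptive costs.

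## 1 Introduction

A smart grid may expose far more devices to cyber attacks than its defenders can inspect. The attack rate of a node is learned only by probing it, whereas the damage done by an attack can be computed from the power flow and changes with demand and generation. A defence strategy is therefore useful for large grids only if its performance degrades slowly with the number of nodes.

Building on Smith and Paté-Cornell (2018), Xu, Liu, Mo and Dong (2021) formulated this task as a Bayesian adversarial multi-node bandit (MNB). General non-stationary bandit algorithms have regret of order $(NV)^{1/3}T^{2/3}$, up to a logarithm (Besbes et al., 2019). Xu et al. asked whether a prior on the attack rates, together with observed costs, removes the polynomial dependence on $N$. They stated a bound of order $(V\ln N)^{1/3}T^{2/3}$. The present paper answers their question for adversaries that do not know the attack rates. The dependence on $N$ can be removed altogether, but the resulting exponent depends on the tail of the prior and on what the adversary observes.

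The closest earlier results concern bandits whose means are drawn from a prior. For fixed $N$ and constant costs, Lai (1987) obtained Bayesian regret of order $\ln^2T$. For infinitely many arms, Berry et al. (1997) and Wang et al. (2008) showed that the upper tail of the prior governs the regret, and Bayati et al. (2020) studied the transition between few and many arms. Kim et al. (2022, 2024) and Suk and Kim (2025) allowed unobserved changes in the means of infinitely many arms. The expression $V^{1/(\beta+2)}T^{(\beta+1)/(\beta+2)}$ already occurs in that line of work. There, untried arms are interchangeable and the benchmark is the top of the prior. In the MNB, untried nodes have different, moving costs, and a node with a mediocre attack rate may be the best one. To the author's knowledge, neither the finite-$N$ rates below nor the separation between the two adversaries has appeared before.

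The contributions, all up to powers of $\ln T$ and under the common gamma prior of Section 2, are the following.

1. The optimal regret against oblivious costs is determined for all $N$, $T$ and $V$ (Theorem 1). As $N$ grows, it passes through a regime dominated by near ties, a regime linear in $N$, and a regime independent of $N$.
2. The optimal regret against adaptive costs is determined for all $N$, $T$ and $V$ (Theorem 2). The lower bound first forces the operator to try many nodes. It then uses the operator's own observations to make those nodes hard to rank.
3. A trade-off between the two guarantees is proved for $N\ge T$ (Theorem 3). Exploring enough to be optimal against oblivious costs increases the exposure to adaptive ones.

Section 2 formulates the problem. Section 3 presents the algorithm, the two main theorems and their upper bounds. Section 4 gives the lower bounds and the trade-off. Section 5 discusses the priors used for smart grids, and Section 6 concludes. Three lemmas are proved in the appendices.

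## 2 Problem formulation

Fix $\alpha,\beta>0$ and an integer $m\ge1$. The attack rates $\lambda_1,\dots,\lambda_N$ are independent, with density proportional to $\lambda^{\alpha-1}e^{-\beta\lambda}$. Given the rates, the counts seen at successive probes of node $i$ are independent copies of $K=\min\{\mathrm{Poisson}(\lambda_i),m\}$. Write

$$\mu(\lambda)=\mathbf E[K\mid\lambda]/m,\qquad x(\lambda)=1-\mu(\lambda),$$

and put $\mu_i=\mu(\lambda_i)$, $x_i=x(\lambda_i)$ and $v_i=\mu_ix_i$. Costs $c_{i,t}$ lie in $[0,1]$. This is the model of Xu et al. (2021), with counts divided by $m$ and costs multiplied by $m$.

> **Problem protocol.** For $t=1,\dots,T$:
> 1. The adversary selects $c_t=(c_{1,t},\dots,c_{N,t})$.
> 2. Without seeing $c_t$, the operator probes a node $i_t$ and reads its count $K$.
> 3. The operator earns $c_{i_t,t}K/m$ and is shown $c_t$.

**Assumption 1.** $N\ge2$, $T\ge3$ and $1\le V\le T$. On every path, $\sum_{t<T}\|c_{t+1}-c_t\|_\infty\le V$.

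The range of $V$ is the one assumed by Xu et al., whose budget is $\mathcal V_T=V/m$. The regret of a policy is

$$R=\mathbf E\sum_{t=1}^T\Big(\max_i\mu_ic_{i,t}-\mu_{i_t}c_{i_t,t}\Big),$$

where the expectation includes the prior.

An **oblivious** adversary selects the whole cost sequence independently of the rates, the counts and the operator's randomness. An **adaptive** adversary may select $c_t$ as a randomized function of the earlier probes and observed counts. Let $\mathcal R_{\rm ob}$ and $\mathcal R_{\rm ad}$ be the infimum over policies of the supremum of $R$ over the respective class.

The Bayesian sup regret of Xu et al. also lets the costs depend on the true rates. It is therefore at least $\mathcal R_{\rm ob}$. No upper bound on it is claimed here.

Throughout, $C$ and $\kappa$ denote positive constants that depend only on $(\alpha,\beta,m)$ and may change between occurrences. The relation $A\lesssim B$ means $A\le C(\ln T)^CB$, and $A\approx B$ means $A\lesssim B\lesssim A$. **No dependence on $N$ is hidden in this notation.** Put $\ell=\ln(2T^3)$, $W=\min\{V,N\}$, and

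$$Q_j=T\Big(\frac VT\Big)^{\frac1{\beta+j}},\qquad \varepsilon_f(n)=\min\Big\{1,\frac Vn\Big\}^{\frac1{\beta+f+1}},$$

$$\Gamma=\Big(\frac{W^2T}{\varepsilon_0(N)}\Big)^{1/3}=W^{2/3}T^{1/3}\Big(\frac NW\Big)^{\frac1{3\beta+3}}.$$

The sequence of counts of each node is regarded as drawn in advance. A node is *opened* at its first probe. Since neither player sees unread counts, the following facts hold for both adversaries.

**(P1)** Whether and when node $i$ receives its $(j+1)$st probe, and the history before that probe, are determined by its first $j$ counts, the other nodes' counts and the players' random seeds.

**(P2)** Given the history, the rates are independent, and the posterior of $\lambda_i$ is the usual posterior given the counts read at node $i$.

## 3 Entry-fee UCB algorithm

The algorithm uses a variance-sensitive upper confidence bound (Auer et al., 2002; Audibert et al., 2009) and subtracts a fee from the index of every unopened node. The fee makes it settle for a nearly optimal node, as in satisficing methods (Russo and Van Roy, 2022). Letting the fee grow with the number of opened nodes removes the need to know $V$ or the prior.

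> **Algorithm 1: Entry-fee UCB.** The input is a nondecreasing fee function $\phi\ge0$. Put $\tilde c_1=(1,\dots,1)$ and $\tilde c_t=c_{t-1}$ for $t\ge2$. In round $t$, with $k$ nodes opened so far:
> 1. For an opened node $i$ with $n$ counts of average $m\hat\mu_i$, compute
> $$U_i=\max\Big\{\nu\in[0,1]:|\nu-\hat\mu_i|\le\sqrt{2\nu(1-\nu)\ell/n}+\ell/n\Big\},$$
> and assign it the index $U_i\tilde c_{i,t}$.
> 2. Assign each unopened node $i$ the index $\tilde c_{i,t}-\phi(k)$.
> 3. Probe a node of largest index.

The first lemma collects properties of the model. Let $p_y(\lambda)=\Pr(K=y\mid\lambda)$. For $f\in\{0,1,2\}$, let $F_f(u)$ be the probability that $x_i\le u$ given that the first $f$ counts of node $i$ are zero.

**Lemma 1.**

(a) $x(\lambda)/m\le-x'(\lambda)\le x(\lambda)$.

(b) $F_f(2u)\le CF_f(u)$ for all $u$. For $0<u\le1$, $F_f(u)$ is within a factor $C(\ln(3/u))^C$ of $u^{\beta+f}$.

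(c) For every $z$ and $0<\rho\le1/4$, $\ \Pr(0\le z-\mu_i\le\rho v_i)\le C\rho\Pr(\mu_i>z)$.

(d) For $0<a\le\lambda\le\lambda'$, one has $|p_y'(\lambda)|\le C_ap_y(\lambda)$. The laws of $j$ counts under $\lambda$ and $\lambda'$ are within total variation distance $C_a\sqrt{jx(\lambda)}\,(\lambda'-\lambda)$. Here $C_a$ may also depend on $a$.

The proof is in Appendix A.

Let $\mathcal G$ be the event that, for every node that is ever opened and every $n\le T$, the true mean satisfies the inequality in line 1. Bernstein's inequality bounds the failure probability for one node and one $n$ by $2e^{-\ell}$. At most $T$ nodes are opened, so (P1) gives $\Pr(\mathcal G^c)\le2T^2e^{-\ell}=1/T$.

On $\mathcal G$, one has $U_i\ge\mu_i$ and $U_i(1-U_i)\le v_i+(U_i-\mu_i)$. Adding the confidence inequalities for $U_i$ and $\mu_i$ and solving for their difference yields

$$0\le U_i-\mu_i\le6\sqrt{v_i\ell/n}+6\ell/n.\tag{1}$$

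Let $k_*$ be the total number of opened nodes.

**Lemma 2.** If $0<\varepsilon\le1$ and $\phi(k_0)\ge\varepsilon$, then against every adaptive adversary

$$\mathbf Ek_*\le k_0+\frac{10V}{\varepsilon F_0(\varepsilon/2)}.$$

**Proof.** Call an opening *late* if at least $k_0$ nodes are already open. Call node $i$ *good* if $x_i\le\varepsilon/2$.

Suppose that $\mathcal G$ holds, a good node $i$ is opened late at time $t$, and the next opening is of node $j$ at time $t'$. The two decisions imply

$$\tilde c_{j,t}\le\tilde c_{i,t},\qquad \tilde c_{j,t'}-\varepsilon\ge\mu_i\tilde c_{i,t'}\ge\tilde c_{i,t'}-\varepsilon/2.$$

Thus $\tilde c$ varies by at least $\varepsilon/4$ between $t$ and $t'$. These intervals do not overlap, and the total variation of $\tilde c$ is at most $2V$. Hence at most $1+8V/\varepsilon$ good nodes are opened late on $\mathcal G$.

Including $\mathcal G^c$, their expected number is at most $10V/\varepsilon$. By (P1), this expectation equals $F_0(\varepsilon/2)$ times the expected number of late openings. ∎

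**Lemma 3.** Against every adaptive adversary, Algorithm 1 satisfies

$$R\lesssim V+\mathbf E\big[T\phi(k_*)+\sqrt{k_*T}\big].\tag{2}$$

Against every oblivious adversary, it satisfies

$$R\lesssim V+\mathbf E\big[T\phi(k_*)+k_*\big]+\min\{\Gamma,\sqrt{VT}\}.\tag{3}$$

**Proof.** Step a) proves (2). Steps b) to e) improve it for oblivious costs, by showing that near ties are rare and involve few distinct nodes.

*a) Reduction to confidence widths.* Replacing $c$ by $\tilde c$ changes the regret by at most $4V$. The event $\mathcal G^c$ contributes at most $1$, and the opening rounds contribute at most $k_*$.

Let $\Delta_t$ be the loss in any other round, measured with $\tilde c$. On $\mathcal G$, the index of the best node is at least its mean reward minus $\phi(k_*)$. Therefore

$$\Delta_t\le\phi(k_*)+\tilde c_{i_t,t}(U_{i_t}-\mu_{i_t}).\tag{4}$$

By (1) and the Cauchy–Schwarz inequality, the last term sums to at most $24\ell\sqrt{k_*T}$. Since $k_*\le\sqrt{k_*T}$, this proves (2).

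*b) Separation of near ties.* Now fix an oblivious cost sequence. Rounds with $\Delta_t\le2\phi(k_*)$ contribute at most $2T\phi(k_*)$.

Define $z_{i,t}=\max_{j\ne i}\mu_j\tilde c_{j,t}/\tilde c_{i,t}$, with value $\infty$ if $\tilde c_{i,t}=0$. In each remaining round, write $i=i_t$ and let $n\ge1$ be its number of earlier probes. By (1) and (4),

$$0<d_t:=z_{i,t}-\mu_i=\Delta_t/\tilde c_{i,t}\le12\sqrt{v_i\ell/n}+12\ell/n.\tag{5}$$

If $d_t>v_i/4$, then (5) gives $d_t\le C\ell/n$. These rounds contribute at most $C\ell^2k_*$.

Otherwise $\Delta_t\le\tilde c_{i,t}\cdot x_i\cdot(d_t/v_i)$. Rounds in which one of these three factors is at most $1/T$ contribute at most $1$ in total. The rest fall into $O(\ell^3)$ dyadic classes

$$\tilde c_{i,t}\in(b/2,b],\qquad x_i\in(u/2,u],\qquad d_t/v_i\in(\rho/2,\rho],$$

with $b,u\in[1/T,1]$ and $\rho\le1/4$. Fix a class, and let $R'$ be its expected contribution.

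*c) The number of rounds in a class.* Because the costs are oblivious, $z_{i,t}$ is independent of $\lambda_i$. For fixed $t$, the events $\{\mu_i>z_{i,t}\}$ are disjoint. Summing Lemma 1(c) over $i$ shows that round $t$ belongs to the class with probability at most $C\rho$. This is a winner-gap argument of the kind used by Beier and Vöcking (2006). It gives

$$R'\le CTu\rho^2.\tag{6}$$

*d) The number of nodes in a class.* Call $i$ a *contender* at time $t$ if

$$(1-x_i/4)\tilde c_{i,t}>\max_{j\ne i}\mu_j\tilde c_{j,t}.$$

By Lemma 1(b), the probability of this event is at most $C\Pr(\mu_i>z_{i,t})$. The expected number of contenders at a fixed time is thus at most $C$, regardless of $N$.

In a round of the class, $z_{i,t}\le1-3x_i/4$. The probed node is therefore a contender with margin greater than $bu/8$.

Split time greedily into at most $1+32V/(bu)$ intervals, in each of which $\tilde c$ stays within $bu/16$ of its value at the start of the interval. Every node probed in the class is a contender at the start of one of these intervals. It also has $x_i\le u$. The expected number of such nodes is consequently at most $\min\{NF_0(u),CV/(bu)\}$.

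By (5), each such node has at most $C\ell/(\rho^2v_i)$ rounds in the class, and each round costs at most $b\rho v_i$. Hence

$$R'\le C\ell M_u/\rho,\qquad M_u=\min\{NF_0(u),V/u\}.\tag{7}$$

*e) Combination.* The geometric mean of (6) and (7), with weights $1/3$ and $2/3$, gives $R'\lesssim(M_u^2uT)^{1/3}$.

If $V\ge N$, then $M_u^2u\le N^2$. If $V<N$, use $M_u\lesssim Nu^\beta$ for $u\le\varepsilon_0(N)$ and $M_u\le V/u$ for larger $u$. This gives $M_u^2u\lesssim V^2/\varepsilon_0(N)$. In both cases $R'\lesssim\Gamma$.

Also $R'\lesssim\min\{Tu,(V^2T/u)^{1/3}\}\le\sqrt{VT}$. Summing over the classes proves (3). ∎

The two main results can now be stated.

**Theorem 1 (oblivious costs).** In the model of Section 2, under Assumption 1,

$$\mathcal R_{\rm ob}\approx V+\min\Big\{N+W^{2/3}T^{1/3}(N/W)^{\frac1{3\beta+3}},\ \ V^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}\Big\}.$$

Algorithm 1 attains this rate with $\phi(k)=k/T$.

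**Theorem 2 (adaptive costs).** In the model of Section 2, under Assumption 1,

$$\mathcal R_{\rm ad}\approx V+\min\Big\{\sqrt{NT},\ \ V^{\frac1{\beta+3}}T^{\frac{\beta+2}{\beta+3}}\Big\}.$$

Algorithm 1 attains this rate with $\phi(k)=\sqrt{k/T}$.

**Proof of the upper bounds.** For Theorem 1, apply Lemma 2 with $\varepsilon=Q_2/T$ and $k_0=\lceil Q_2\rceil$. Since $V\varepsilon^{-\beta-1}=Q_2$, Lemma 1(b) gives $\mathbf Ek_*\lesssim\min\{N,Q_2\}$. Insert this in (3) and use $\sqrt{VT}\le Q_2$.

For Theorem 2, take $\varepsilon=Q_3/T$ and $k_0=\lceil Q_3^2/T\rceil$. Now $V\varepsilon^{-\beta-1}=Q_3^2/T$, so $\mathbf Ek_*\lesssim\min\{N,Q_3^2/T\}$. Apply (2) and Jensen's inequality. ∎

**Remark 1.** Lemma 3 explains the two exponents. Reaching accuracy $\varepsilon$ takes about $V\varepsilon^{-\beta-1}$ openings. Opening $k$ nodes costs about $k$ against oblivious costs, but about $\sqrt{kT}$ against adaptive costs. Balancing these quantities with $\varepsilon T$ gives $Q_2$ and $Q_3$, respectively.

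## 4 Lower bounds and the trade-off between the adversaries

Two reductions are used throughout this section.

First, every policy has worst-case oblivious regret at least $\kappa V$. In each of the first $\lfloor V\rfloor$ rounds, let a fair coin give cost $1$ to node 1 or node 2, with all other costs zero. Each such round costs at least $\frac12\mathbf E\min\{\mu_1,\mu_2\}$. All the claimed lower bounds are $O(T)$, so it may be assumed that

$$T\ge C_0\ell^2V\tag{8}$$

for a sufficiently large constant $C_0$. In particular, $T$ is large.

Second, it suffices to construct adversaries with variation $\lesssim V$. Multiplying all costs by one deterministic factor $\sigma\approx1$, with $\sigma\le1$, then enforces Assumption 1 and multiplies the losses by $\sigma$. Formally, the lemmas below are applied to the policy that rescales the costs it sees by $\sigma$. The same $\sigma$ is used for all constructions.

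Divide the horizon into three periods of $\lfloor T/3\rfloor$ rounds. Costs are held constant in any unused rounds. A constant $\eta\in(0,1/8]$ is fixed in Appendix C.

The first construction forces the operator to keep trying new nodes. Call a node *$f$-stuck* in a period if it has exactly $f$ observed counts, all zero, at both the start and the end of the period.

**Lemma 4 (relay).** Let $f\in\{0,1\}$, and let $S$ be a fixed set of $n$ nodes, with $2\le n\le T/3$. In any one period, there is an adversary with costs in $[1/2,1]$ and variation $\lesssim V$ that has the following property. If the expected number of $f$-stuck nodes in $S$ is at least $2\eta n$, then $R\gtrsim\varepsilon_f(n)T$. For $f=0$, this adversary is oblivious.

**Proof.** Put $g=\lceil\varepsilon_f(n)^{-\beta-f}\rceil\le n$. Let $\varepsilon$ be the largest number in $(0,1/4]$ with $gF_f(2\varepsilon)\le\eta$. By Lemma 1(b), $gF_f(\varepsilon)\ge\kappa$ and $\varepsilon\approx\varepsilon_f(n)$.

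Split $S$ into $B=\lceil n/g\rceil$ groups of size at most $g$. Give each group a phase of $L=\lfloor T/(3B)\rfloor\ge1$ rounds. During its phase, a member of the group has cost $1$ if its first $f$ counts were observed before the period and were zero. Every other cost is $1-2\varepsilon$. The variation is at most $2\varepsilon B\lesssim V$.

Let $O_i$ be the event that no other member $j$ of the group of $i$ has both $x_j\le2\varepsilon$ and its first $f$ counts equal to zero. Then $\Pr(O_i)\ge1-\eta$.

By (P1), given that $i$ is $f$-stuck and $O_i$ holds, the event $x_i\le\varepsilon$ has probability $F_f(\varepsilon)$. When all three events occur, node $i$ leads by at least $\varepsilon$ throughout its phase and is not probed in it. These triple events are disjoint within a group. Therefore

$$R\ge\varepsilon LF_f(\varepsilon)(2\eta n-\eta n)\ge\kappa\varepsilon LB\gtrsim\varepsilon_f(n)T.\qquad∎$$

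The second construction makes one node slowly overtake another. Its proof is in Appendix B.

**Lemma 5 (crossing).** If $N\le Q_2/3$ and $T/N$ exceeds a sufficiently large constant, then $\mathcal R_{\rm ob}\gtrsim\Gamma$.

The third construction exploits the nodes that the operator has tried. Each zero count raises the tail exponent of a node's posterior by one, which makes a nearly best node harder to find among such nodes. The adversary repeatedly equalizes their upper posterior reward quantiles, which are indices of the Bayes-UCB type (Kaufmann et al., 2012). The proof is in Appendix C.

**Lemma 6 (alignment).** Assume (8). Let $f\in\{1,2\}$, and let $S$ be a fixed set of $n$ nodes, with $2\le n\le T/3$. Call a node *unexposed* if its first $f$ counts are zero but have not all been observed when the third period begins. If the expected number of unexposed nodes in $S$ is at most $4\eta n$, then an adaptive adversary with variation $\lesssim V$ forces, in that period,

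$$R\gtrsim\min\{\varepsilon_{f-1}(n)T,\sqrt{nT}\}.$$

Direct substitution in the definitions gives

$$n\le Q_2\ \Rightarrow\ \varepsilon_0(n)T\ge Q_2,\qquad\quad n\le Q_{f+3}^2/T\ \Rightarrow\ \varepsilon_f(n)T\ge\sqrt{nT}.\tag{9}$$

**Proof of the lower bound in Theorem 1.** Apply Lemma 4 in the first period with $f=0$ and $n=\min\{N,\lfloor Q_2/3\rfloor\}$. By (9), either $R\gtrsim Q_2$, or at least $3n/4$ nodes of $S$ are opened in that period in expectation.

In the latter case, choose the constant $\nu>0$ with $\Pr(\mu_i<4\nu)=1/4$. For each $i\in S$, fix another node $j(i)$. By (P1), the event that $i$ is opened in the period and $\mu_{j(i)}\ge4\nu$ is independent of $\lambda_i$. If also $\mu_i\le\nu$, the opening loses at least $\nu$, since all costs lie in $[1/2,1]$. Hence

$$R\ge\nu\Pr(\mu_1\le\nu)\,(3n/4-n/4).$$

It follows that $\mathcal R_{\rm ob}\gtrsim V+\min\{N,Q_2\}$. This proves the theorem when $N>Q_2/3$ or $T/N$ is bounded. In the remaining case, Lemma 5 supplies the term $\Gamma$. ∎

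**Proof of the lower bound in Theorem 2.** Take $n=\min\{N,\lfloor Q_3^2/(3T)\rfloor\}$, and run the relay with $f=0$ in the first period.

If at least $2\eta n$ nodes remain unopened in expectation, Lemma 4 and (9) give $R\gtrsim\sqrt{nT}$. Otherwise, Lemma 6 applies with $f=1$ and gives the same bound. Finally, $\sqrt{nT}\ge\kappa\min\{\sqrt{NT},Q_3\}$. ∎

The two theorems use different fees. The next result shows that the difference is unavoidable.

**Theorem 3 (trade-off).** In the model of Section 2, under Assumption 1, let $N\ge T$ and $Q_2/T\le\varepsilon\le1$.

(i) Algorithm 1 with the constant fee $\varepsilon$ has worst-case oblivious regret $\lesssim\varepsilon T$ and worst-case adaptive regret $\lesssim\varepsilon T+\sqrt{VT}\,\varepsilon^{-(\beta+1)/2}$.

(ii) Every policy with worst-case oblivious regret at most $\varepsilon T$ has worst-case adaptive regret

$$\gtrsim\min\big\{\sqrt{VT}\,\varepsilon^{-(\beta+1)/2},\ Q_4\big\}.$$

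In particular, a policy with worst-case oblivious regret $\lesssim Q_2$ has worst-case adaptive regret $\gtrsim Q_4$, whereas $\mathcal R_{\rm ad}\approx Q_3$.

**Proof.** For (i), Lemma 2 with $k_0=0$ gives $\mathbf Ek_*\lesssim V\varepsilon^{-\beta-1}\le\varepsilon T$. Apply Lemma 3.

For (ii), let $n_0=\lfloor V\varepsilon^{-\beta-1}/\Lambda\rfloor$, where $\Lambda=C\ell^C$ is sufficiently large. Then $n_0\le T/3$. If $n_0<2V$, the claimed bound is $\lesssim\sqrt{VT}\le Q_3$ and follows from Theorem 2.

Otherwise $\varepsilon_0(n_0)\ge\Lambda^{1/(\beta+1)}\varepsilon$. Run the relay with $f=0$ on $n_0$ nodes in the first period. This relay is oblivious, so the assumed guarantee and Lemma 4 imply that fewer than $2\eta n_0$ of these nodes remain unopened in expectation.

Let $S$ consist of the $n=\min\{n_0,\lfloor Q_4^2/T\rfloor\}$ nodes among them that are most likely to be opened. In the second period, run the relay with $f=1$ on $S$.

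If at least $2\eta n$ nodes are $1$-stuck in expectation, Lemma 4 and (9) give $R\gtrsim\sqrt{nT}$. Otherwise, Lemma 6 applies with $f=2$, because an unexposed node was either unopened after the first period or $1$-stuck in the second. By (9), it again gives $R\gtrsim\sqrt{nT}$. This proves (ii).

For $\varepsilon\approx Q_2/T$, the first term of the minimum is $\approx T(V/T)^{1/(2\beta+4)}$, which is at least $Q_4$. This proves the last assertion. ∎

## 5 Applicability in smart grids

Xu et al. (2021) work with the priors Gamma$(2,2)$ and Gamma$(1,4)$. Table 1 gives the resulting exponents, together with the boundary case $\beta=1$. For $m=\alpha=\beta=1$, the model has Bernoulli observations with uniformly distributed means.

**Table 1.** Exponents of $T$ in the regret, for $V=1$ and $N\ge T$.

| Prior | Oblivious optimum | Adaptive optimum | Adaptive regret of any policy optimal for oblivious costs |
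|---|---|---|---|
| Gamma$(\alpha,1)$ | $2/3$ | $3/4$ | at least $4/5$ |
| Gamma$(2,2)$ | $3/4$ | $4/5$ | at least $5/6$ |
| Gamma$(1,4)$ | $5/6$ | $6/7$ | at least $7/8$ |

For $V=1$ and oblivious costs, the regret is $\approx N^{1/(3\beta+3)}T^{1/3}$ up to $N=T^{(\beta+1)/(3\beta+2)}$. It is then $\approx N$ up to $N=T^{(\beta+1)/(\beta+2)}$, after which it stops growing. For adaptive costs, it is $\approx\sqrt{NT}$ up to $N=T^{(\beta+1)/(\beta+3)}$ and then stops growing.

**Remark 2.** For $\beta\le1$, Theorem 1 gives oblivious regret $\lesssim V^{1/3}T^{2/3}$ uniformly in $N$. For $\beta>1$, taking $N=T$ and $V=1$ shows that no policy has Bayesian sup regret $O((V\ln N)^{1/3}T^{2/3})$. Theorem 1 of Xu et al. (2021) therefore does not hold as stated. Its proof treats $\mu_i$ as a constant when applying the posterior-sampling identity, although $\mu_i$ is a function of the true rates. None of the present proofs relies on that theorem.

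These statements concern orders of growth. Constants and logarithmic factors have not been optimized, and no claim is made about numerical performance on a particular grid.

## 6 Concluding remarks

For a common gamma prior and adversaries that do not know the attack rates, the MNB regret has been determined at every grid size, up to powers of $\ln T$. A prior does remove the dependence on the number of nodes. However, the operator's observations also inform an adaptive adversary, and this raises the regret exponent even though that adversary has no private knowledge of the rates.

Two questions remain open. The first is the exact logarithmic factors. The second is the rest of the trade-off curve. The bounds in Theorem 3 match when $\varepsilon\le Q_3/T$ and the first term attains the minimum in (ii), but it is not known whether the pair $(Q_2,Q_4)$ is achievable.

## Appendix A. Proof of Lemma 1

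(a) Let $q=\Pr(K<m\mid\lambda)$. Differentiating $m\mu=\sum_{y=1}^m\Pr(K\ge y\mid\lambda)$ gives $-x'=q/m$. Also $q/m\le x\le q$, and (a) follows.

(b) After $f$ zero counts, the posterior is Gamma$(\alpha,\beta+f)$. Its upper tail at $\lambda$ is within constant factors of $(1+\lambda)^{\alpha-1}e^{-(\beta+f)\lambda}$. By (a), halving $x$ increases $\lambda$ by at most $m\ln2$, which proves the first assertion. The second follows from

$$e^{-\lambda}\le x\le(1+\lambda)^me^{-\lambda},\qquad\lambda\le m\ln(1/x).$$

(c) Put $\xi=\ln(\mu/x)$. By (a) and $m\mu\le\min\{m,\lambda\}$,

$$\xi'(\lambda)\ge1/(m\mu)\ge\kappa(1+1/\lambda).$$

The hazard rate of the gamma prior is at most $C(1+1/\lambda)$, so the hazard rate of $\xi$ is at most $C$.

The event in (c) is empty unless $0<z<1$. On that event, $\xi$ lies below $\ln(z/(1-z))$ by at most $\ln\frac{1+\rho}{1-\rho}\le3\rho$. Its probability is therefore at most $(e^{3C\rho}-1)\Pr(\mu_i>z)$.

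(d) For $y<m$, $p_y'/p_y=y/\lambda-1$. Moreover, $p_m'=p_{m-1}\le q$ and $p_m(\lambda)\ge p_m(a)$. This proves the first assertion and gives $\sum_y(p_y')^2/p_y\le C_ax$.

Since $x$ is decreasing, integration yields

$$\big\|\sqrt{p(\lambda)}-\sqrt{p(\lambda')}\big\|_2\le C_a\sqrt{x(\lambda)}\,(\lambda'-\lambda).$$

The total variation distance between the $j$-fold products is at most $\sqrt j$ times this Hellinger distance. ∎

## Appendix B. Proof of Lemma 5

**Step 1. Construction.** Write $\varepsilon_0=\varepsilon_0(N)$, and put

$$g=\min\{\lceil\varepsilon_0^{-\beta}\rceil,\lfloor N/2\rfloor\},\qquad B=\lfloor N/(2g)\rfloor,\qquad L=\lfloor T/B\rfloor.$$

Let $\varepsilon$ be the largest number with $gF_0(20\varepsilon)\le1/2$ and $20\varepsilon\le\min\{1/2,x(1)\}$. Then $gF_0(\varepsilon)\ge\kappa$, $\varepsilon\approx\varepsilon_0$ and $B\approx W/\varepsilon_0$. The hypotheses and (9) imply that $L$ exceeds a large constant and that $\varepsilon L\approx\varepsilon_0^2T/W\ge1$.

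Form $B$ disjoint groups, each consisting of two halves of $g$ nodes. Give each group a phase of $L$ rounds, numbered $s=0,\dots,L-1$. In round $s$ of this phase:

- the first half has cost $1-10\varepsilon$;
- the second half has cost $1-10\varepsilon+10\varepsilon s/L$;
- all other nodes have cost $1-20\varepsilon$.

The variation is at most $30\varepsilon B\lesssim V$.

**Step 2. Isolation of one crossing.** Fix a node $i$ in a second half. Consider the event that some node $j$ in the corresponding first half has $x_j\le\varepsilon$, and that every other node in the second half has $x>20\varepsilon$. This event has probability at least $\kappa$ and is independent of $\lambda_i$.

Fix the other rates in this event. Throughout the phase, the best mean reward among nodes other than $i$ is then a constant $z$, with $(1-10\varepsilon)(1-\varepsilon)\le z\le1-10\varepsilon$.

Let $I=\{\lambda:3\varepsilon\le x(\lambda)\le8\varepsilon\}$. This interval lies in $[1,\infty)$ and has length at least $\ln(8/3)$. Its prior probability is therefore at least $\kappa F_0(8\varepsilon)\ge\kappa/g$.

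If $\lambda_i\in I$, node $i$ trails by at least $\varepsilon$ in all earlier phases and at the start of its own. During its phase, its mean reward rises by between $5\varepsilon/L$ and $10\varepsilon/L$ per round, and ends above $z$.

**Step 3. Comparison of two rates.** For a small constant $\kappa_1$, put

$$\delta=\kappa_1\min\{1,(\varepsilon L)^{-1/3}\},\qquad h=\varepsilon\delta/(4m).$$

Fix $\lambda\in I$. Consider the window of rounds in the phase during which node $i$ trails by an amount in $[h,2h]$ when $\lambda_i=\lambda$. Since $\delta L\ge\kappa_1L^{2/3}$ is large, the length $w$ of this window is within constant factors of $\delta L$.

Under $\lambda$, every probe of $i$ up to the end of the window loses at least $h$. By Lemma 1(a), replacing $\lambda$ with $\lambda+\delta$ raises the mean reward of $i$ by at least $3h$. Under $\lambda+\delta$, node $i$ therefore leads by at least $h$ throughout the window.

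Let $A$ be the event that $i$ is probed at least $w/2$ times by the end of the window. By (P1) and Lemma 1(d), its probabilities under the two rates differ by at most $C\delta\sqrt{w\varepsilon}$. This is at most $1/2$ if $\kappa_1$ is small enough.

Let $r_i(\lambda)$ be the conditional expected loss in rounds in which $i$ is probed or is the unique best node. Then

$$r_i(\lambda)+r_i(\lambda+\delta)\ge\frac{hw}2\big(\Pr\nolimits_\lambda(A)+\Pr\nolimits_{\lambda+\delta}(A^c)\big)\ge\frac{hw}4.$$

**Step 4. Summation.** For $\lambda\ge1$, the prior densities at $\lambda$ and $\lambda+\delta$ are within a constant factor of each other. Integrating over $I$ and over the other rates gives $\mathbf Er_i\ge\kappa hw/g$.

There are $Bg$ choices of $i$, and each round is counted for at most two of them. Hence

$$R\ge\kappa Bhw\approx B(\varepsilon L)^{1/3}\approx(B^2\varepsilon T)^{1/3}\approx\Gamma.\qquad∎$$

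## Appendix C. Proof of Lemma 6

Choose in $S$ a total of $D=\lfloor\min\{V,n/2\}\rfloor$ disjoint pools, each of size $P=\lfloor n/D\rfloor\ge2$. Each pool in turn receives $J=\lceil C_1\ell^2\rceil$ stages of $L=\lfloor T/(3DJ)\rfloor$ rounds. The constant $C_1$ is chosen in Step 5, and $L\ge1$ by (8). Costs will be constant within a stage, so the variation is at most $DJ\lesssim V$.

**Step 1. Regular nodes.** Let $\Pi_{i,j}$ be the posterior of $\lambda_i$ given its first $j$ counts. Let $I_{i,j}$ be the set of $\lambda$ such that, for every $y=1,\dots,m$, the probability $\Pr(K\ge y\mid\lambda)$ is within $\sqrt{\ell/j}$ of its empirical value on these counts. These probabilities are monotone in $\lambda$, so $I_{i,j}$ is an interval.

Let $\kappa_0>0$ be a lower bound, for $f=1,2$, on the probability of $[2,3]$ under Gamma$(\alpha,\beta+f)$. Choose a constant $a\in(0,1]$ such that $(0,a]$ has probability at most $\kappa_0/8$ under both laws. Define $u_0$ by $F_f(u_0)=\kappa_0/(32P)$. By Lemma 1(b),

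$$u_0\approx P^{-1/(\beta+f)}\approx\varepsilon_{f-1}(n).$$

Call node $i$ *regular* if all of the following hold:

1. its first $f$ counts are zero, and $\lambda_i\in[2,3]$;
2. for every $j\ge f$, $\ \Pi_{i,j}(\lambda\le a)\le1/2$ and $\Pi_{i,j}(x\le u_0)<1/(8P)$;
3. for every $1\le j\le T$, $\ \lambda_i\in I_{i,j}$ and $\Pi_{i,j}(I_{i,j}^c)\le T^{-2}$.

Given $f$ initial zeros, Doob's maximal inequality for the two posterior martingales shows that condition 2 fails with probability at most $\kappa_0/2$.

Hoeffding's inequality gives $\Pr(\lambda_i\notin I_{i,j})\le mT^{-6}$, and this probability equals $\mathbf E\,\Pi_{i,j}(I_{i,j}^c)$. By Markov's inequality and a union bound, condition 3 fails with probability $O(T^{-3})$.

Regularity depends only on a node's own rate and count sequence. Thus, for large $T$, the nodes are regular independently, each with probability at least a constant $\zeta>0$. Fix $\eta=\zeta^2/96$.

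**Step 2. Posterior properties.** Consider a node $i$ with $j\ge1$ observed counts. Write $\Pi=\Pi_{i,j}$, and define $\theta_i$ by $\Pi(\lambda>\theta_i)=1/(8P)$. For a large constant $C_2$, put

$$r=(\ell j)^{-1/2},\qquad H_i=\{\lambda_i>\theta_i+r\},\qquad s_i=\lfloor j/(C_2\ell)\rfloor.$$

Call the node *eligible* if:

- **(E1)** $\theta_i\ge a$ and $\Pi(H_i)\ge\kappa_2/P$;
- **(E2)** $\mu(\theta_i+r)-\mu(\theta_i)\ge\gamma$, where $\gamma=\kappa_2\ell^{-1}\min\{u_0,\sqrt{n/T}\}$;
- **(E3)** the laws of its next $s_i$ counts under $\Pi$ and $\Pi(\cdot\mid H_i)$ are within total variation distance $1/8$.

Eligibility depends only on observed counts. The claim of this step is that, for suitable constants $C_2$ and $\kappa_2$, every regular node with $f\le j\le T/(4\eta n)$ is eligible.

*Proof of (E1).* Condition 2 gives $\theta_i\ge a$ and $x(\theta_i)\ge u_0$. Both sides of $\theta_i$ carry posterior mass greater than $T^{-2}$, so $\theta_i\in I_{i,j}$ by condition 3.

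Let $\hat p_y$ be the empirical frequencies of the counts. For $\lambda\in[\theta_i,\theta_i+2r]$, it follows that $|\hat p_y-p_y(\lambda)|\le C\sqrt{\ell/j}$. Since $\sum_yp_y'=0$, the derivative of the log posterior density is

$$\frac{\alpha-1}\lambda-\beta+j\sum_y\big(\hat p_y-p_y(\lambda)\big)\frac{p_y'(\lambda)}{p_y(\lambda)}.$$

By Lemma 1(d), its absolute value on this interval is at most $C\sqrt{\ell j}=C/r$. Hence $[\theta_i+r,\theta_i+2r]$ has at least a constant fraction of the mass of $[\theta_i,\theta_i+r]$. This gives $\Pi(H_i)\ge\kappa\,\Pi(\lambda>\theta_i)$.

*Proof of (E3).* If $j<C_2\ell$, then $s_i=0$ and there is nothing to prove.

Otherwise, use $\Pr(K\ge1\mid\lambda)=1-e^{-\lambda}$ and $\lambda_i\in I_{i,j}\cap[2,3]$. For large $C_2$, these facts show that $I_{i,j}\subset[1,4]$ and that its length is at most $C\sqrt{\ell/j}$. By Lemma 1(d), the laws of $s_i$ counts under any two rates in $I_{i,j}$ differ by at most $C/\sqrt{C_2}\le1/16$.

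Both $\Pi$ and $\Pi(\cdot\mid H_i)$ put mass at most $CP/T^2\le1/32$ outside $I_{i,j}$. This proves (E3).

*Proof of (E2).* By Lemma 1(a), $\mu(\theta_i+r)-\mu(\theta_i)\ge x(\theta_i)r/(2m)$. If $j<C_2\ell$, this is at least $\kappa u_0/\ell$. Otherwise $\theta_i\le4$, and it is at least $\kappa/\sqrt{\ell j}\ge\kappa\sqrt{n/(\ell T)}$. This completes the proof of the claim.

**Step 3. The adversary.** At the start of a stage, let $\mathcal E$ be the set of eligible nodes in the current pool. Set

$$c_{i,t}=\mu(a)/\mu(\theta_i)\in[\mu(a),1]\qquad(i\in\mathcal E),$$

and give every other node cost zero.

For $i\in\mathcal E$, let $O_i$ be the event that $\lambda_{i'}\le\theta_{i'}$ for all $i'\in\mathcal E\setminus\{i\}$. The events $H_i\cap O_i$ are disjoint. On $H_i\cap O_i$, node $i$ leads by at least $\mu(a)\gamma$ throughout the stage, by (E2).

**Step 4. Regret in one stage.** All probabilities in this step are conditional on the history at the start of the stage and on the operator's seed. By (P2), $\Pr(O_i\mid H_i)\ge7/8$.

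Let $G_i$ be the event that $i$ is probed more than $s_i$ times in the stage. Let $B_i$ be the event that it is probed more than $\min\{s_i,L/2\}$ times. By (P1), $B_i$ depends on node $i$ only through its next $s_i$ counts. Thus (P2) and (E3) give

$$\Pr(B_i\mid H_i)\le\Pr(B_i)+1/8.$$

At most one node is probed more than $L/2$ times, so $\sum_{i\in\mathcal E}\Pr(B_i)\le1+\sum_{i\in\mathcal E}\Pr(G_i)$. Consequently,

$$\sum_{i\in\mathcal E}\Pr(O_i\cap B_i^c\mid H_i)\ge\tfrac34|\mathcal E|-1-\sum_{i\in\mathcal E}\Pr(G_i).$$

The left side is nonnegative, and $\frac34|\mathcal E|-1\ge\frac12(|\mathcal E|-1)$ when $|\mathcal E|\ge2$. On $H_i\cap O_i\cap B_i^c$, the stage loses at least $\mu(a)\gamma L/2$. By (E1), the conditional expected loss of the stage is therefore at least

$$\frac{\kappa\gamma L}P\Big[\tfrac12(|\mathcal E|-1)^+-\sum_{i\in\mathcal E}\Pr(G_i)\Big].\tag{10}$$

**Step 5. Summation over stages.** Each occurrence of $G_i$ multiplies the number of observed counts of $i$ by more than $1+1/(C_2\ell)$. This number lies between $1$ and $T$, so $G_i$ occurs at most $C\ell^2$ times. The subtracted terms in (10) thus sum to at most $C\ell^2n$ in expectation.

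Fix $\lfloor P/2\rfloor$ disjoint pairs in each pool. There are at least $n/6$ pairs in total, so in expectation at least $\zeta^2n/6$ pairs consist of two regular nodes.

Discard each such pair that contains an unexposed node, or a node probed more than $T/(4\eta n)$ times over the whole horizon. Each of these two rules discards at most $4\eta n$ pairs in expectation. Since $8\eta=\zeta^2/12$, at least $\zeta^2n/12$ pairs remain in expectation.

By Step 2, both nodes of a remaining pair are eligible in every stage of their pool. In each stage, $(|\mathcal E|-1)^+$ is therefore at least the number of remaining pairs in that pool. Taking expectations in (10) and summing over all stages gives

$$R\ge\frac{\kappa\gamma L}P\Big[\frac{\zeta^2nJ}{24}-C\ell^2n\Big].$$

For a sufficiently large constant $C_1$, the bracket is at least $\zeta^2nJ/48$. Since $n/P\ge D$ and $DJL\ge T/6$,

$$R\ge\kappa\gamma T\approx\min\{\varepsilon_{f-1}(n)T,\sqrt{nT}\}.\qquad∎$$
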